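# A short analysis of the high-dimensional sparse FFT based on multiple rank-1 lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kämmerer, Potts and Volkmer showed that a dimension-incremental algorithm, sampling along multiple rank-1 lattices, recovers a sparse multivariate trigonometric polynomial with high probability. They also bounded its sample and arithmetic complexity. We give a short, self-contained proof of their theorem for the same algorithm and parameters. It rests on a deterministic count of residues and on one elementary covering estimate, used twice. The proof also admits the largest possible threshold and lowers the worst case complexities from cubic to quadratic in the sparsity, up to logarithmic factors.

## 1 Introduction

Rank-1 lattices originate in numerical integration. They are useful for reconstructing periodic functions because a one-dimensional FFT of the samples yields many multivariate Fourier coefficients at once. We consider the reconstruction of
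$$
p(\boldsymbol x)=\sum_{\boldsymbol h\in E}\hat p_{\boldsymbol h}\,\mathrm e^{2\pi\mathrm i\boldsymbol h\cdot\boldsymbol x},\qquad \boldsymbol x\in\mathbb T^d=(\mathbb R/\mathbb Z)^d,
$$
from sampling values. The support $E:=\operatorname{supp}\hat p$ has $S\ge1$ elements and is unknown. It lies in a known search space $\Gamma\subset\{-N,\dots,N\}^d$, $N\ge 1$.

Potts and Volkmer [11] determine $E$ one component at a time using single rank-1 lattices. Kämmerer [5] showed that a union of a few random lattices is a much smaller sampling set for known frequencies. Kämmerer, Potts and Volkmer combined the two methods. Their main result [8, Theorem 4.6] assumes $N,d\lesssim S$ and a threshold $\delta\le\frac13\min_{\boldsymbol h\in E}|\hat p_{\boldsymbol h}|$. It states that, with probability at least $1-\varepsilon$, their algorithm returns $E$ using
$$
\mathcal O\big(dS^2N\log^2 S\,|\log\varepsilon|\big)\text{ samples and }\mathcal O\big(d^2S^2N\log^3S\,|\log\varepsilon|\big)\text{ operations.}\tag{1.1}
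$$
It also states that, for a sparsity parameter $s\lesssim S$, these two numbers are always in
$$
\mathcal O\big(dS^3N\log^3S\,|\log\varepsilon|\,\big|\log|\log\varepsilon|\big|\big)\quad\text{and}\quad\mathcal O\big(d^2S^3N\log^4S\,|\log\varepsilon|^2\big|\log|\log\varepsilon|\big|^2\big).\tag{1.2}
$$
Throughout, logarithmic factors in asymptotic bounds are understood to be at least $1$.

Later analyses concern other algorithms. The method of [6] needs fewer samples, but its worst case arithmetic bound remains cubic in $S$. Non-sparse functions are treated in [7] for general product bases and in [1] for subsampled lattices.

We prove the theorem of [8] by viewing the algorithm as $2d-1$ calls of one detection routine. Residues describe the output of a call exactly when no true frequency is missing from its input, and they bound the size of the output in every case. It then remains to show that each true frequency is caught by one random lattice and by one random anchor point. Both are instances of the same covering estimate.

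The individual estimates have precedents. The collision probability is that of [5, Lemma 3.1], and its use without Hoeffding's inequality appears in [3, Lemma 4.1]. The second moment argument for the anchors is due to Bartel and Taubert [1, Theorem III.1]; we only treat monomials separately. The fact that a frequency aliases to at most one isolated candidate per lattice underlies the error estimates in [9, Lemma 3.1] and [3]. A common notation for all detection steps is used in [7]. Our contribution is the reduction of the whole theorem to these facts, and in particular the use of the aliasing count to control unsuccessful runs.

Section 2 fixes notation. Section 3 states the algorithm and counts its operations. Section 4 proves the theorem and compares the proofs, and Section 5 concludes.

## 2 Prerequisites

Two classical results are needed, both only for counting costs. The number of primes up to $x\ge2$ lies between two positive constant multiples of $x/\ln x$ (Chebyshev, see [4, Theorem 7]). A discrete Fourier transform of any length $M$ takes $\mathcal O(M\log M)$ operations [2].

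### 2.1 Multiple rank-1 lattices

The rank-1 lattice with generating vector $\boldsymbol z\in\mathbb Z^t$ and size $M$ has the nodes $j\boldsymbol z/M\in\mathbb T^t$, $0\le j<M$. It assigns to a frequency $\boldsymbol k\in\mathbb Z^t$ the *residue* $\boldsymbol k\cdot\boldsymbol z\bmod M$.

Let $J\subset\mathbb Z^t$ be a finite set of candidates. The lattice *isolates* $\boldsymbol k\in J$ if no other element of $J$ has the same residue. A family of lattices is *reconstructing* for $J$ if each element of $J$ is isolated by one of them. A prime $M$ is *admissible* if $M>2(|J|-1)$ and the vectors in $J$ are pairwise distinct modulo $M$.

The following is [8, Algorithm 1] with the values $c=2$ and $\gamma=1/2$ used there.

> **Algorithm 1** (lattice search for $J\neq\emptyset$).
>
> 1. Set $L_{\max}:=\lceil2\ln(2|J|)\rceil$. Let $M_1<\dots<M_{L_{\max}}$ be the smallest admissible primes.
> 2. For $\ell=1,\dots,L_{\max}$, draw $\boldsymbol z_\ell$ uniformly from $\{0,\dots,M_\ell-1\}^t$. Stop early if the lattices drawn so far are reconstructing for $J$.
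> 3. Return the lattices drawn.

### 2.2 Projected Fourier coefficients

For $u\subset\{1,\dots,d\}$, let $\boldsymbol h_u$, $E_u$ and $\Gamma_u$ denote projections onto the components in $u$. Fix the remaining variables of $p$ at an *anchor* $\boldsymbol y\in\mathbb T^{d-|u|}$. The resulting polynomial $p(\cdot,\boldsymbol y)$ has its frequencies in $E_u$, with coefficients
$$
g_{\boldsymbol k}(\boldsymbol y):=\sum_{\boldsymbol h\in E,\ \boldsymbol h_u=\boldsymbol k}\hat p_{\boldsymbol h}\,\mathrm e^{2\pi\mathrm i\boldsymbol h_{u^c}\cdot\boldsymbol y},\qquad\boldsymbol k\in E_u.\tag{2.1}
$$
Summing roots of unity gives, for every $\boldsymbol k\in\mathbb Z^{|u|}$, the aliasing formula
$$
\frac1M\sum_{j=0}^{M-1}p\Big(\frac{j\boldsymbol z}M,\boldsymbol y\Big)\mathrm e^{-2\pi\mathrm ij\boldsymbol k\cdot\boldsymbol z/M}
=\sum_{\substack{\boldsymbol k'\in E_u\\ \boldsymbol k'\cdot\boldsymbol z\equiv\boldsymbol k\cdot\boldsymbol z\ (\mathrm{mod}\ M)}}g_{\boldsymbol k'}(\boldsymbol y).\tag{2.2}
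$$

## 3 Method

### 3.1 Algorithm

The parameters are a threshold $\delta>0$, a sparsity parameter $s$, a number $r$ of detection iterations, and a number $b$ of lattice searches. Every random draw uses fresh randomness.

> **Algorithm 2** ($\operatorname{Detect}(u,J)$).
>
> 1. If $|u|=1$, use the single lattice with $z=1$ and $M=\max J-\min J+1$. Otherwise run Algorithm 1 until its result is reconstructing, but at most $b$ times, and use the last result.
> 2. Do the following $r$ times, or once if $|u|=d$.
>    - Draw an anchor $\boldsymbol y$ uniformly and sample $p(\cdot,\boldsymbol y)$ along the lattices.
>    - For $\boldsymbol k\in J$, let $c(\boldsymbol k)$ be the mean of the left-hand side of (2.2) over the lattices that isolate $\boldsymbol k$. This takes one FFT per lattice.
>    - Among the $\boldsymbol k$ with $|c(\boldsymbol k)|\ge\delta$, mark the $s$ with largest $|c(\boldsymbol k)|$, or all of them if there are fewer.
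> 3. Return the marked candidates.

> **Algorithm 3** (sparse FFT, [8, Algorithm 3]).
>
> 1. Set $I_1:=\operatorname{Detect}(\{1\},\Gamma_{\{1\}})$.
> 2. For $t=2,\dots,d$, set
> $$H_t:=\operatorname{Detect}(\{t\},\Gamma_{\{t\}}),\qquad I_t:=\operatorname{Detect}\big(\{1,\dots,t\},\,(I_{t-1}\times H_t)\cap\Gamma_{\{1,\dots,t\}}\big).$$
> 3. Return $I_d$ and the values $c(\boldsymbol k)$, $\boldsymbol k\in I_d$, of the last call.

Two degenerate cases are left implicit in [8]. A candidate that no lattice isolates receives no value and is not marked, and an empty candidate set gives an empty output.

The listing in [8] omits the factor $1/M$ when computing $H_t$. This amounts to a smaller positive threshold in those calls, which all arguments below allow. As in [8], arithmetic is exact, and we do not charge for access to the projections of $\Gamma$.

### 3.2 Sample and arithmetic complexity

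The cost of a run is governed by the size of its candidate sets. Put
$$m_0:=(2N+1)S\ge3.$$

**Lemma 3.1.** *Let $N\lesssim S$, $b\le r$ and $m\ge m_0$. A run of Algorithm 3 with $|I_{t-1}\times H_t|\le m$ for all $t$ uses $\mathcal O(d\,r\,m\log m)$ samples and $\mathcal O(d^2r\,m\log^2m)$ operations.*

*Proof.* Each call has $|J|\le m$ and hence uses $\mathcal O(\log m)$ lattices. Every prime above $2m$ exceeds both $2(|J|-1)$ and $2N$, so it is admissible. By Chebyshev's estimate, $(2m,Cm]$ contains at least $\lceil2\ln(2m)\rceil$ primes for an absolute constant $C$. For $|u|=1$ we have $M\le2N+1$. Thus every lattice has size $\mathcal O(m)$, which gives the number of samples.

For one lattice, generating the nodes, computing and sorting the residues, and applying the FFT take $\mathcal O(m(d+\log m))$ operations. Forming $J$, sieving the primes and selecting the largest values take $\mathcal O(dm\log m)$.

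Distinctness modulo $M$ must be tested only if $2(|J|-1)<M\le2N$, which forces $|J|\le N$. By sorting, these tests take $\mathcal O(dN^2\log m)$ operations per search, and $N^2\lesssim m$.

So each lattice search and each detection iteration costs $\mathcal O(dm\log^2m)$. There are at most $(2d-1)(b+r)\le4dr$ of them. ∎

## 4 Theoretical results

### 4.1 Recovery for arbitrary Fourier coefficients

Fix $\varepsilon\in(0,1)$ and choose
$$
0<\delta\le\min_{\boldsymbol h\in E}|\hat p_{\boldsymbol h}|,\qquad s\ge S,\qquad r:=\Big\lceil2S\ln\frac{3dS}\varepsilon\Big\rceil,\qquad b:=\Big\lceil\log_2\frac{3d}\varepsilon\Big\rceil.\tag{4.1}
$$
These are the parameters of [8, Theorem 4.6], except that $\delta$ may be three times as large. The first lemma holds for every outcome of the random draws.

**Lemma 4.1.** *Consider a call $\operatorname{Detect}(u,J)$ that uses $L$ lattices.*

*(a) It returns at most $LS$ candidates.*

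*(b) If $E_u\subset J$, it returns exactly those $\boldsymbol k\in E_u$ that are isolated by some lattice and satisfy $|g_{\boldsymbol k}(\boldsymbol y)|\ge\delta$ for some anchor. Their computed values are $c(\boldsymbol k)=g_{\boldsymbol k}(\boldsymbol y)$.*

*Proof.* (a) If $\boldsymbol k$ is returned, the sum on the right of (2.2) is non-empty for some lattice that isolates $\boldsymbol k$. On that lattice, $\boldsymbol k$ is the only candidate with the residue of some $\boldsymbol k'\in E_u$. So the lattice and $\boldsymbol k'$ determine $\boldsymbol k$, and there are at most $LS$ such pairs.

(b) If $E_u\subset J$ and a lattice isolates $\boldsymbol k$, only $\boldsymbol k'=\boldsymbol k$ can occur in (2.2). Hence an isolated candidate has the value $g_{\boldsymbol k}(\boldsymbol y)$ if it lies in $E_u$, and the value $0$ otherwise. At most $S\le s$ values are non-zero, so the restriction to the $s$ largest removes nothing. ∎

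The two conditions in (b) are handled by one covering estimate. Suppose that, in each of $T$ independent trials, each of at most $n$ objects is hit with probability at least $q$. Then
$$
T\ge\frac1q\ln\frac n\eta\quad\Longrightarrow\quad\mathbb P(\text{some object is never hit})\le n\,\mathrm e^{-qT}\le\eta.\tag{4.2}
$$

**Lemma 4.2.** *Let $E_u\subset J$. The probability that $\operatorname{Detect}(u,J)\ne E_u$ is at most $\varepsilon/(3d)$ if $|u|=1$, and at most $2\varepsilon/(3d)$ otherwise.*

*Proof.* *Lattices.* If $|u|=1$, the lattice isolates every candidate. Otherwise, for distinct $\boldsymbol k,\boldsymbol k'\in J$, the vector $\boldsymbol k-\boldsymbol k'$ is non-zero modulo the prime $M_\ell$. So $(\boldsymbol k-\boldsymbol k')\cdot\boldsymbol z_\ell$ is uniform modulo $M_\ell$, and lattice $\ell$ isolates $\boldsymbol k$ with probability at least $1-(|J|-1)/M_\ell\ge1/2$.

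Regard all $L_{\max}$ generating vectors as drawn in advance. By (4.2) with $n=|J|$ and $q=\eta=1/2$, one search fails with probability at most $1/2$. All $b$ searches fail with probability at most $2^{-b}\le\varepsilon/(3d)$.

*Anchors.* Let $\boldsymbol k\in E_u$. If (2.1) has a single term, then $|g_{\boldsymbol k}|\ge\delta$ everywhere. This covers the case $|u|=d$.

Otherwise let $\sigma^2\ge2\delta^2$ be the sum of the squared moduli of the coefficients of $g_{\boldsymbol k}$. We have $\mathbb E|g_{\boldsymbol k}|^2=\sigma^2$ by Parseval and $|g_{\boldsymbol k}|^2\le S\sigma^2$ by Cauchy–Schwarz. Therefore
$$
\sigma^2=\mathbb E|g_{\boldsymbol k}|^2\le\frac{\sigma^2}2+S\sigma^2\,\mathbb P(|g_{\boldsymbol k}|\ge\delta),
$$
that is, $\mathbb P(|g_{\boldsymbol k}|\ge\delta)\ge1/(2S)$. Apply (4.2) with $n=S$, $q=1/(2S)$ and $\eta=\varepsilon/(3d)$. It shows that the $r$ anchors miss some element of $E_u$ with probability at most $\varepsilon/(3d)$.

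Lemma 4.1(b) now gives the claim. ∎

**Theorem 4.3.** *Let $E\subset\Gamma\subset\{-N,\dots,N\}^d$ and $N,d\lesssim S$. Run Algorithm 3 with the parameters (4.1).*

*(i) With probability at least $1-\varepsilon$, it returns $E$ and the exact Fourier coefficients within the bounds (1.1).*

*(ii) Every run uses*
$$
\mathcal O\big(dS^2N\log^3S\,|\log\varepsilon|\big)\text{ samples and }\mathcal O\big(d^2S^2N\log^4S\,|\log\varepsilon|\big)\text{ operations.}
$$
*In particular, the bounds (1.2) hold.*

*Proof.* The assumptions give $b\le r\lesssim S\log S\,|\log\varepsilon|$ and $\log m_0\lesssim\log S$.

(i) Say that a call is correct if it returns $E_u$. If all earlier calls are correct, the next one receives a set $J\supset E_u$, because $E\subset\Gamma$ and $E_{\{1,\dots,t\}}\subset E_{\{1,\dots,t-1\}}\times E_{\{t\}}$. Apply Lemma 4.2 conditionally on the earlier calls. The probability that there is a first incorrect call is at most
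$$
\big(d+2(d-1)\big)\frac{\varepsilon}{3d}<\varepsilon.
$$
If all calls are correct, then $I_d=E$, and the returned values are $\hat p_{\boldsymbol k}$ by Lemma 4.1(b). Moreover $|I_{t-1}\times H_t|\le m_0$, so Lemma 3.1 with $m=m_0$ gives (1.1).

(ii) Put $L_*:=\lceil2\ln(2m_0^3)\rceil$. Since $m_0\ge3$, we have $L_*\le m_0^2$. We show $|I_t|\le L_*S$ by induction. For $t=1$ this follows from Lemma 4.1(a). If it holds for $t-1$, then
$$
|I_{t-1}\times H_t|\le L_*m_0\le m_0^3.
$$
So the call that produces $I_t$ uses at most $L_*$ lattices, and Lemma 4.1(a) gives $|I_t|\le L_*S$.

Lemma 3.1 therefore applies to every run with $m=L_*m_0$. Since $L_*\lesssim\log S$ and $\log m\lesssim\log S$, the bounds (1.1) grow by only one factor $\log S$. ∎

### 4.2 Discussion

In [8], a Markov-type inequality (Lemma 4.1 there) is specialised separately to the two kinds of detection step (Corollaries 4.2 and 4.3). A further computation turns the resulting coefficient-dependent bounds into a value of $r$ (Lemma 4.4). The lattice guarantee (Lemma 4.5) is imported from [5], where it rests on Hoeffding's inequality. Our Lemma 4.2 replaces these five statements together with the imported probability estimate. It shows that $L_{\max}$ and $r$ are the same expression $\lceil q^{-1}\ln(n/\eta)\rceil$, for $q=1/2$ and $q=1/(2S)$.

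Our Lemma 4.1 replaces the two arguments by contradiction that exclude false frequencies in [8]. It also replaces the worst case bound $|I_t|\le rs$ used there. That bound lets each anchor contribute new false frequencies, whereas the possible false frequencies are fixed as soon as the lattices are chosen. This accounts for the factor $S$ saved in Theorem 4.3(ii), and it makes the assumption $s\lesssim S$ unnecessary. The bound $|I_t|\le rs$ by itself also leads to a factor $|\log\varepsilon|^2$ in the worst case number of samples. The residue count yields the first power stated in (1.2).

The range of $\delta$ in (4.1) cannot be enlarged. An output $I_d=E$ requires $E\subset J$ in the last call. The computed values are then exact, so each $|\hat p_{\boldsymbol h}|$ must reach the threshold.

**Remark 4.4** (not needed above). Section 4.2 of [8] asks for conditions under which the factor $S$ in $r$ can be reduced. Only the value of $q$ for the anchors has to be improved. Let $a:=\min_{\boldsymbol h\in E}|\hat p_{\boldsymbol h}|$, $A:=\sum_{\boldsymbol h\in E}|\hat p_{\boldsymbol h}|$ and $\delta\le a/3$.

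Jensen's formula, applied in one variable after another, bounds $\mathbb E\ln|g_{\boldsymbol k}|$ from below by the logarithm of the modulus of the lexicographically leading coefficient. This is a standard property of the Mahler measure, cf. [10]. Since $|g_{\boldsymbol k}|\le A$, we obtain
$$
\ln a\le\mathbb E\ln|g_{\boldsymbol k}|\le\ln\delta+\mathbb P(|g_{\boldsymbol k}|\ge\delta)\ln(A/\delta).
$$
Hence we may take $1/q=1+\log_3(A/a)$. By (4.2), the choice $r=\lceil(1+\log_3(A/a))\ln(3dS/\varepsilon)\rceil$ already gives exact recovery with probability at least $1-\varepsilon$. If $A/a$ is polynomially bounded in $S$, the factor $S$ thus becomes $\log S$.

## 5 Conclusion

The recovery guarantee and all four complexity bounds of [8, Theorem 4.6] follow from a count of residues, a covering estimate and an operation count. The same argument shows that the cost bounds for an unsuccessful run exceed those for a successful one by only a factor $\log S$.
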